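# A Rate-Optimal Oracle Inequality and Limit Laws for Minimum Pseudodistance Estimators in the Single Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Toma and Fulga proved the consistency of minimum pseudodistance estimators in the Gaussian single index model under a separation condition, and deduced asymptotic normality from consistency. That condition fails on the full parameter space, where the criterion is also unbounded. We optimize the same criterion over the fits for which at least half of the absolute residuals do not exceed the scale. For $n$ independent observations with $p$ regressors and arbitrary distributions, we prove a Hellinger oracle inequality with remainder of order $(p+k)/n$, where $k$ observations may be replaced by outliers. The constant depends only on the tuning parameter. This removes the logarithmic factor from the corresponding bounds for $\rho$-estimators, and the order $p/n$ is optimal for every design of full rank. Under normal errors, the scale estimator is asymptotically normal for every design when $p+k=o(\sqrt n)$. For normal errors and no outliers, we also find the joint limit law in the single index model under a condition that allows market returns with infinite variance.

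**Keywords:** minimum divergence methods; robustness; single index model; oracle inequality

## 1. Introduction

The single index model of Sharpe [1] reduces the inputs of a portfolio problem to one regression per asset. Financial returns contain outliers, and the market index itself may be heavy-tailed. Guarantees for these regressions should therefore depend as little as possible on the distribution of the data.

Toma and Fulga [2] estimated the model by minimizing the pseudodistances studied in [3–5]. For i.i.d. data following the Gaussian model exactly, their Theorem 1 gives consistency under a separation condition. Their Theorem 2 gives asymptotic normality once consistency is known. Estimators and tests of the same type were later developed for multiple regression [6] and for non-identically distributed data [7]. For related redescending estimators, rates in growing dimension [8] and finite-sample bounds under contamination [9] are available under conditions on the design.

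Guarantees without design conditions are known for other estimators, in maximum mean discrepancy [10] and in total variation [11]. The results closest to ours concern the $\rho$-estimators of Baraud, Birgé and Sart [12–14]. They bound the squared Hellinger risk by a multiple of the approximation error plus a remainder. For a linear model with an unrestricted design, this remainder has order $(p/n)\ln(en/p)$. The logarithm matters even for $p=2$, since a bound containing it does not give the tightness needed for a limit law.

We prove such an inequality for the minimum pseudodistance estimator with remainder $p/n$, together with a matching lower bound. To our knowledge, no Hellinger oracle inequality of this order was available for arbitrary designs, for any estimator. It replaces Theorem 1 of [2] by a finite-sample statement that assumes only independence. We then use it to extend Theorem 2 of [2] to market returns whose leverages do not vanish. The resulting limits are of the type found in [15,16] for M-estimators with regressors of infinite variance. Here they are obtained for the global optimum of a nonconvex criterion with unknown scale.

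The main tool is a local maximal inequality, Lemma A3. Its proof combines the leverage sampling bound of Cohen et al. [17] with an avoidance argument in the manner of Clarkson and Shor [18]. Leverage scores were used to separate large and small coordinates for bounded losses in [19], and symmetrization with an offset comes from [20].

Section 2 fixes the setting. Section 3 defines the estimators and states the main results, which are applied in Section 4 to large portfolios and heavy-tailed indices. Section 5 concludes. All proofs are collected in Appendix A.

## 2. The Single Index Model

We observe $Z_j=(X_j,Y_j)\in\mathbb R^p\times\mathbb R$, $j=1,\dots,n$, and fit a normal regression with parameter $\theta=(b,\sigma)\in\mathbb R^p\times(0,\infty)$. In the single index model, $Y_j$ is the asset return, $X_j=(1,X_{Mj})^T$ contains the market return, and $b=(\alpha,\beta)^T$. The model is exact when
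$$Y_j=X_j^Tb_0+\sigma_0e_j,\qquad e_j\ \text{i.i.d. }\mathcal N(0,1)\text{ and independent of }(X_1,\dots,X_n).\tag{1}$$
We assume (1) only where this is stated.

Let $P_j$ be the law of $Z_j$. Let $P_{j,\theta}$ be the law with the same marginal for $X_j$ and with conditional law $\mathcal N(X_j^Tb,\sigma^2)$ for $Y_j$. The quality of a fit is measured by
$$H^2(\theta):=\sum_{j=1}^nh^2(P_j,P_{j,\theta}),\qquad h^2(P,Q):=\frac12\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le1 .$$
Deterministic regressors are allowed. For i.i.d. data, $H^2(\theta)/n$ is the loss at a new observation.

A *$k$-modification* of the sample is obtained by replacing at most $k$ pairs $Z_j$ with arbitrary points, which may depend on all the data.

## 3. Robust Estimators for the Single Index Model

### 3.1. Definitions of the Estimators

Fix $\gamma>0$. Throughout, $c$ and $C$ denote positive constants that depend only on $\gamma$, unless stated otherwise, and may change from line to line. Put $a=\gamma/(\gamma+1)$ and
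$$K(u)=e^{-\gamma u^2/2},\qquad\phi(u)=uK(u),\qquad\chi(u)=\Big(u^2-\frac1{\gamma+1}\Big)K(u).$$
With residuals $r_j(b)=Y_j-X_j^Tb$, minimizing the empirical pseudodistance of [2] amounts to maximizing
$$Q_n(\theta)=\sigma^{-a}\sum_{j=1}^nK\big(r_j(b)/\sigma\big).$$
The stationary points of $Q_n$ solve
$$\sum_{j=1}^n\phi\big(r_j(b)/\sigma\big)X_j=0,\qquad\sum_{j=1}^n\chi\big(r_j(b)/\sigma\big)=0.\tag{2}$$
Write (2) as $\sum_j\Psi(Z_j,\theta)=0$. The separation condition of [2] requires
$$\inf_{\|\theta-\theta_0\|\ge\varepsilon}\|E\Psi(Z_1,\theta)\|>0\quad\text{for all }\varepsilon>0.$$

There are two difficulties. First, $Q_n\to\infty$ if one observation is fitted exactly and $\sigma\to0$. This type of degeneracy is discussed in [3,21]. Second, whenever $E|X_M|<\infty$, dominated convergence gives $E\Psi(Z_1,\theta)\to0$ as $\alpha\to\infty$, so the infimum above is zero.

We therefore maximize over the set
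$$\Theta_n:=\big\{(b,\sigma):\ \#\{j:|r_j(b)|\le\sigma\}\ge n/2\big\},$$
which is suggested by the least median of squares method [22].

**Proposition 1.** *If no $b$ fits at least half of the observations exactly, then $Q_n$ attains its maximum on $\Theta_n$.*

We let $\widehat\theta=(\widehat b,\widehat\sigma)$ be any measurably chosen maximizer, and give it an arbitrary value if none exists. The restriction preserves the regression, scale and affine equivariance of the set of maximizers.

### 3.2. Finite-Sample and Asymptotic Properties

#### 3.2.1. Consistency

**Theorem 1.** *Let $Z_1,\dots,Z_n$ be independent, with arbitrary laws. Put $\Delta=\inf_\theta H^2(\theta)$ and let $t>0$. With probability at least $1-e^{-t}$, for every $k\ge0$, the estimator computed from any $k$-modification of the sample satisfies*
$$H^2(\widehat\theta)\le C(\Delta+p+k+t).\tag{3}$$
*If $\Delta+p+k+t\le cn$, then on the same event $\widehat\theta$ is a maximizer, lies in the interior of $\Theta_n$, and solves (2).*

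Thus the restriction selects a root of the original estimating equations. The theorem requires no moments, no eigenvalue or leverage condition, and no compact parameter set. Under (1), it also applies to arbitrarily dependent regressors, conditionally on their values.

Integrating (3) under (1) with $k=0$ gives $EH^2(\widehat\theta)\le Cp$. No estimator improves on this order, whichever design of full rank is used.

**Theorem 2.** *Let $X_1,\dots,X_n$ be independent with arbitrary given laws, and assume (1). Every estimator $\widetilde\theta$ satisfies*
$$\sup_{\theta_0}EH^2(\widetilde\theta)\ge c\,E\operatorname{rank}(X_1,\dots,X_n).$$

The order $k$ in (3) cannot be improved in general either. If one regressor is nonzero for exactly $k$ observations, replacing them removes all information about its coefficient.

#### 3.2.2. Asymptotic Distribution

For $e\sim\mathcal N(0,1)$, define
$$A_1=E\phi^2(e)=(2\gamma+1)^{-3/2},\qquad A_2=E\chi^2(e)=\frac{3\gamma^2+4\gamma+2}{(\gamma+1)^2(2\gamma+1)^{5/2}},$$
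and put $B_1=(\gamma+1)^{-3/2}$ and $B_2=2(\gamma+1)^{-5/2}$.

**Theorem 3.** *Assume (1), with arbitrary regressors. Let $t>0$ and $p+k+t\le cn$. With probability at least $1-e^{-t}$, for every $k$-modification,*
$$\Big|\ln\frac{\widehat\sigma}{\sigma_0}-\frac1{nB_2}\sum_{j=1}^n\chi(e_j)\Big|\le C\,\frac{p+k+t}n.$$
*In particular, $\sqrt n(\widehat\sigma/\sigma_0-1)\to\mathcal N(0,A_2/B_2^2)$ in distribution whenever $p+k=o(\sqrt n)$.*

The limit law of the slope depends on the market returns. Let $\overline X_M$ be their sample mean, and let $D_n^2=\sum_j(X_{Mj}-\overline X_M)^2$. Denote by $\xi_{n1}\ge\xi_{n2}\ge\cdots$ the numbers $|X_{Mj}-\overline X_M|/D_n$ in decreasing order, followed by zeros.

**Theorem 4.** *Consider the single index model under (1), with $k=0$ and $P(D_n>0)\to1$. Suppose that $(\xi_{nj})_{j\ge1}$ converges in finite-dimensional distributions to $\xi=(\xi_j)_{j\ge1}$, and that almost surely*
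$$\xi_1^2+\dots+\xi_l^2<1\quad\text{for every }l.\tag{4}$$
*Put $\rho=1-\sum_j\xi_j^2$. Let $g_0,g_1,g_2,e_1',e_2',\dots$ be i.i.d. standard normal variables independent of $\xi$. Then the process*
$$M(u)=\sum_{j\ge1}\big\{K(e_j'-u\xi_j)-K(e_j')\big\}+\gamma\Big(\sqrt{\rho A_1}\,g_0u-\frac{\rho B_1}2u^2\Big)$$
*almost surely has a unique maximizer $U$ on $\mathbb R$, and*
$$\frac1{\sigma_0}\begin{pmatrix}\sqrt n\,\{\widehat\alpha-\alpha_0+(\widehat\beta-\beta_0)\overline X_M\}\\ D_n(\widehat\beta-\beta_0)\\ \sqrt n\,(\widehat\sigma-\sigma_0)\end{pmatrix}\to\begin{pmatrix}\sqrt{A_1}\,g_1/B_1\\ U\\ \sqrt{A_2}\,g_2/B_2\end{pmatrix}\tag{5}$$
*in distribution.*

The sequences $(\xi_{nj})_j$ always converge in distribution along subsequences. The substantive hypothesis is therefore (4), which says that no fixed number of observations carries all the variation of the index. When $\xi=0$, we have $U=\sqrt{A_1}g_0/B_1$ and the limit is normal.

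## 4. Applications

### 4.1. Portfolios with Many Assets

Suppose that the market returns are i.i.d. and not almost surely constant. By continuity and compactness,
$$c_M:=\min_{u_1^2+u_2^2=1}E\big[1\wedge(u_1+u_2X_M)^2\big]>0.$$

**Corollary 1.** *Let $N$ assets each follow (1) with these market returns, with arbitrary dependence between the errors of different assets. Allow a $k$-modification for each asset. With probability at least $1-e^{-t}$,*
$$1\wedge\max_{i\le N}\Big\{\frac{(\widehat\alpha_i-\alpha_i)^2+(\widehat\beta_i-\beta_i)^2}{\sigma_i^2}+\ln^2\frac{\widehat\sigma_i}{\sigma_i}\Big\}\le C\,\frac{1+\ln N+k+t}{c_Mn}.$$
*The estimators are thus simultaneously consistent if $\ln N+k=o(n)$. For one asset and $k=o(n)$, they are strongly consistent.*

The only condition on the common law of the market returns is the one needed to identify $\alpha$ and $\beta$.

### 4.2. Light-Tailed and Heavy-Tailed Market Returns

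**Corollary 2.** *Consider the single index model under (1), with i.i.d. market returns and $k=0$.*

*(a) If $X_M$ has mean $\mu_M$ and variance $\sigma_M^2\in(0,\infty)$, then $\sqrt n(\widehat\theta-\theta_0)$ is asymptotically centered normal with covariance matrix*
$$\sigma_0^2\begin{pmatrix}\dfrac{A_1}{B_1^2\sigma_M^2}\begin{pmatrix}\mu_M^2+\sigma_M^2&-\mu_M\\-\mu_M&1\end{pmatrix}&0\\0&\dfrac{A_2}{B_2^2}\end{pmatrix}.$$

*(b) If $P(|X_M|>x)$ is regularly varying with index $-\nu$, where $0<\nu<2$, then $D_n=n^{1/\nu+o_P(1)}$ and (5) holds with*
$$\xi_j=\Gamma_j^{-1/\nu}\Big(\sum_{i\ge1}\Gamma_i^{-2/\nu}\Big)^{-1/2},$$
*where $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of a unit Poisson process.*

Part (a) is the conclusion of Theorem 2 of [2], now without a consistency hypothesis. In part (b), the slope converges faster than $n^{-1/2}$.

## 5. Conclusions

After a simple equivariant restriction, the minimum pseudodistance estimator satisfies a Hellinger oracle inequality of optimal order for all independent data. Under normal errors, this yields consistency and limit laws for market returns that need not have any moments. The constants are not explicit, so (3) does not determine the breakdown point. The results concern the global maximizer on $\Theta_n$, whose computation we have not studied.

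## Appendix A. Proof of the Results

The transformation $Y\mapsto(Y-X^Tb_0)/\sigma_0$ preserves Hellinger distances and maps maximizers to maximizers. Any reference parameter may therefore be taken to be $\theta_0=(0,1)$. For $z=(x,y)$, write $v=x^Tb$ and $s=\ln\sigma$, and define
$$m(y;v,s)=e^{-as}K\big((y-v)e^{-s}\big),\qquad w_\theta(x)=w(v,s)=(1\wedge v^2)+(1\wedge s^2),$$
$$W_n(\theta)=\sum_jw_\theta(X_j),\qquad W(\theta)=\sum_jEw_\theta(X_j).$$

We use three standard facts, in which the $\varepsilon_j$ are independent uniform signs.

**(F1)** For $z_1,\dots,z_l\in\mathbb R^{p+1}$, we have $E\sup_\ell|\sum_j\varepsilon_j\mathbf 1\{\ell(z_j)>0\}|\le C\sqrt{pl}$, where $\ell$ ranges over affine functions. This is the chaining bound for Vapnik–Chervonenkis classes ([23], Chapter 13).

**(F2)** If $T\subset\mathbb R^n$ lies in the centered Euclidean ball of radius $d$ and $V=\sup_{u\in T}\sum_j\varepsilon_ju_j$, then $P(V>EV+x)\le e^{-x^2/(8d^2)}$ for $x>0$ ([23], Theorem 6.10).

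**(F3)** If each increment of one centered Gaussian process has variance at most that of the corresponding increment of another, then its expected supremum is at most that of the other (Sudakov–Fernique; [24], Theorem 7.2.11).

**Lemma A1.** *Let $\overline m(v,s)=Em(e;v,s)$, where $e\sim\mathcal N(0,1)$. For all $v$ and $s$,*
$$\overline m(0,0)-\overline m(v,s)\ge c\,w(v,s),\qquad c\,w(v,s)\le h^2\big(\mathcal N(0,1),\mathcal N(v,e^{2s})\big)\le Cw(v,s).$$

**Proof.** Gaussian integration gives
$$\overline m(v,s)=g(s)\exp\Big(-\frac{\gamma v^2}{2(e^{2s}+\gamma)}\Big),\qquad g(s)=\frac{e^{s/(\gamma+1)}}{\sqrt{e^{2s}+\gamma}}.\tag{A1}$$
We have $(\ln g)''<0$ and $g'(0)=0$, so $g(0)-g(s)\ge c(1\wedge s^2)$. This proves the first claim for $|s|\ge1$. For $|s|<1$, add the bound $g(s)-\overline m(v,s)\ge c(1\wedge v^2)$.

The squared Hellinger distance equals $1-(\cosh s)^{-1/2}\exp\{-v^2/(4+4e^{2s})\}$, and the same argument bounds it from below. It is at most $\{1-(\cosh s)^{-1/2}\}+\{1-e^{-v^2/4}\}\le Cw$. $\square$

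Fix $x_1,\dots,x_n\in\mathbb R^p$. For $S\subset\{1,\dots,n\}$, put
$$\tau_j(S)=\sup\Big\{(x_j^Tu)^2:\ \sum_{i\in S}(x_i^Tu)^2\le1\Big\}\in[0,\infty].$$
Let $G_S=\sum_{i\in S}x_ix_i^T$, with pseudoinverse $G_S^+$. Then $\tau_j(S)=x_j^TG_S^+x_j$ if $x_j$ is in the range of $G_S$, and $\tau_j(S)=\infty$ otherwise. The next lemma is a form of the sampling bound in [17].

**Lemma A2.** *Let $S\subset I$ contain each element of an index set $I$ independently with probability $q$. Then $E\sum_{j\in I}(1\wedge\tau_j(S))\le2p/q$.*

**Proof.** For $j\notin S$, we have $\tau_j(S\cup\{j\})=\tau_j(S)/(1+\tau_j(S))$, read as $1$ if $\tau_j(S)=\infty$. Hence $1\wedge\tau_j(S)\le2\tau_j(S\cup\{j\})$ for all $j$. The set $S\cup\{j\}$ is independent of the event $\{j\in S\}$. Therefore
$$q\sum_{j\in I}E\tau_j(S\cup\{j\})=E\sum_{j\in S}\tau_j(S)=E\operatorname{rank}G_S\le p.\qquad\square$$

Let $\Theta_+=\{\theta:\sigma\ge1/2\}$. We call a family $f_\theta(z)=F(y,x^Tb,s)$, $\theta\in\Theta_+$, *regular* if it has the following two properties, with a constant $L$ depending only on $\gamma$.

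**(R1)** $F(y,0,0)=0$, $|F|\le L$, and $F$ is $L$-Lipschitz in $(v,s)$. In particular, $f_\theta^2\le L^2w_\theta$.

**(R2)** $E\sup_\theta|\sum_{j\le l}\varepsilon_jf_\theta(z_j)|\le L\sqrt{pl}$ for all $l$ and all points $z_1,\dots,z_l$.

Let $\kappa$ equal $1$ on $[-0.5,0.5]$, vanish outside $[-0.6,0.6]$, and be linear on the two remaining intervals. The following families and their negatives are regular:
$$f^{(1)}=m(y;v,s)-K(y),\qquad f^{(2)}=\kappa(y-v)-\kappa(y),$$
$$f^{(3)}=\chi\big((y-v)e^{-s}\big)-\chi(y),\qquad f^{(4)}=w(v,s).$$
Indeed, (R1) follows by differentiation, using $s\ge-\ln2$. Each function is a combination, with bounded coefficients, of two terms $\psi(\ell(z))$, where $\ell$ is affine and $\psi$ is a fixed bounded, absolutely continuous function with $\int|\psi'|<\infty$. Since
$$\psi(\ell(z))=\psi(-\infty)+\int\mathbf 1\{\ell(z)-u>0\}\,\psi'(u)\,du,$$
(R2) follows from (F1).

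**Lemma A3.** *Fix $z_1,\dots,z_n$ and a regular family. Put $R_\theta=\sum_j\varepsilon_jf_\theta(z_j)$ and $T_r=\{\theta\in\Theta_+:W_n(\theta)\le r\}$. For $r\ge2p$ and $t>0$,*
$$P\Big(\sup_{\theta\in T_r}R_\theta>C\sqrt{r(p+t)}\Big)\le e^{-t}.$$

**Proof.** We construct a random subset of $T_r$ that has small Rademacher average and contains any given point with probability at least $e^{-2p}/2$.

*Step 1: The random subset.* Let $S$ contain each index independently with probability $q=p/r\le1/2$, independently of the signs. Put $\Lambda(S)=\sum_{j=1}^n(1\wedge\tau_j(S))$. Define
$$T(S)=\{\theta\in T_r:\ b^TG_Sb\le4p\}\quad\text{if }\Lambda(S)\le12r,$$
and $T(S)=\emptyset$ otherwise.

Fix $\theta\in T_r$ and let $O=\{j:|x_j^Tb|>1\}$. Then $|O|\le r$, so
$$P(S\cap O=\emptyset)\ge(1-q)^r\ge e^{-2p}.$$
Given this event, $S$ is a sample with rate $q$ from the complement of $O$. The conditional mean of $b^TG_Sb$ is $q\sum_{j\notin O}(x_j^Tb)^2\le p$. By Lemma A2, the conditional mean of $\Lambda(S)$ is at most $|O|+2p/q\le3r$. Two applications of Markov's inequality give
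$$P\big(\theta\in T(S)\big)\ge e^{-2p}/2.\tag{A2}$$

*Step 2: Its Rademacher average.* Fix $S$ with $T(S)\neq\emptyset$. We claim that
$$E\sup_{\theta\in T(S)}R_\theta\le C\sqrt{pr}.\tag{A3}$$
For $r\ge n$, this follows from (R2). Suppose that $r<n$, so that $|s|\le\sqrt{r/n}$ on $T_r$. Let $J=\{j:\tau_j(S)>1\}$. Then
$$|J|\le12r,\qquad\sum_{j\notin J}\tau_j(S)\le12r.$$
By (R2), the indices in $J$ contribute at most $L\sqrt{12pr}$ to (A3).

For the other indices, Jensen's inequality lets us replace the signs by independent standard normal variables $g_j$, at the cost of a factor $\sqrt{\pi/2}$. By (R1) and (F3), with $g_0$ a further independent standard normal variable,
$$\begin{aligned}E\sup_{T(S)}\sum_{j\notin J}g_jf_\theta(z_j)&\le L\,E\sup_{T(S)}\Big\{\sum_{j\notin J}g_jx_j^Tb+\sqrt n\,g_0s\Big\}\\&\le2L\sqrt p\;E\Big\|(G_S^+)^{1/2}\sum_{j\notin J}g_jx_j\Big\|+L\sqrt r\\&\le2L\sqrt p\,\Big(\sum_{j\notin J}\tau_j(S)\Big)^{1/2}+L\sqrt r.\end{aligned}$$
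The second line uses the fact that $x_j$ lies in the range of $G_S$ for $j\notin J$. This proves (A3).

*Step 3: Averaging over $S$.* Fix signs for which $\sup_{T_r}R_\theta>x$. Applying (A2) to one $\theta$ with $R_\theta>x$ shows that $\sup_{T(S)}R_\theta>x$ with probability at least $e^{-2p}/2$ over $S$. By Fubini's theorem,
$$P\Big(\sup_{T_r}R_\theta>x\Big)\le2e^{2p}\max_SP\Big(\sup_{T(S)}R_\theta>x\Big).$$
On $T_r$, we have $\sum_jf_\theta^2(z_j)\le L^2r$. By (A3) and (F2), the right side is at most $e^{-t}$ when $x=C\sqrt{pr}+L\sqrt{8r(t+2p+1)}$. $\square$

**Lemma A4.** *Let $Z_1,\dots,Z_n$ be independent, let $(f_\theta)$ be regular, and let $\eta,t>0$. With probability at least $1-e^{-t}$, for all $\theta\in\Theta_+$,*
$$\sum_j\{f_\theta(Z_j)-Ef_\theta(Z_j)\}\le\eta W(\theta)+C_\eta(p+t),\qquad W_n(\theta)\le3W(\theta)+C(p+t).$$
*Here $C_\eta$ depends only on $\eta$ and $\gamma$.*

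**Proof.** Condition on the sample. Apply Lemma A3 with radius $r_l=2^{l+1}(p+t)$ and deviation parameter $t+l+1$, for $l=0,1,\dots$. With probability at least $1-e^{-t}$, for all $l$,
$$\sup_{T_{r_l}}R_\theta\le C\sqrt{r_l(p+t+l+1)}\le\eta r_l/2+C_\eta(p+t).$$
The smallest $r_l\ge W_n(\theta)$ is at most $2W_n(\theta)+2(p+t)$. Hence $V_1=\sup_{\Theta_+}\{R_\theta-\eta W_n(\theta)\}$ satisfies $P(V_1>C_\eta(p+t))\le e^{-t}$ for all $t>0$. Integration gives $Ee^{2\lambda V_1}\le2e^{p/2}$ for $\lambda=1/(4C_\eta)$.

Now put
$$V=\sup_{\Theta_+}\Big[\sum_j\{f_\theta(Z_j)-Ef_\theta(Z_j)\}-\eta\{W_n(\theta)+W(\theta)\}\Big].$$
Let $(Z_j')$ be an independent copy of the sample. By Jensen's inequality,
$$Ee^{\lambda V}\le E\exp\Big(\lambda\sup_{\Theta_+}\sum_j\big[f_\theta(Z_j)-f_\theta(Z_j')-\eta w_\theta(X_j)-\eta w_\theta(X_j')\big]\Big).$$
Exchanging $Z_j$ and $Z_j'$ changes the sign of $f_\theta(Z_j)-f_\theta(Z_j')$ and preserves the sum of the other two terms. We may thus multiply these differences by $\varepsilon_j$. The Cauchy–Schwarz inequality then gives $Ee^{\lambda V}\le Ee^{2\lambda V_1}$. Consequently, after enlarging $C_\eta$, we have $V\le C_\eta(p+t)$ with probability at least $1-e^{-t}/2$.

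Applying this to $f^{(4)}$ with $\eta=1/2$ gives the second assertion. Applying it to $f_\theta$ with $\eta/4$, and inserting the second assertion, gives the first. $\square$

**Proof of Proposition 1.** For every index set $I$, the residual vectors $(r_j(b))_{j\in I}$ form a closed affine subspace. If $|I|\ge n/2$, this subspace does not contain zero. Hence $\sigma$ is bounded away from zero on the nonempty set $\Theta_n$. Since $0<Q_n\le n\sigma^{-a}$, it is also bounded above along a maximizing sequence.

Pass to a subsequence along which $\sigma\to\sigma^*$, every residual converges in $[-\infty,\infty]$, and the set $\{j:|r_j|\le\sigma\}$ is constant. Let $I$ consist of the indices with finite limits. By closedness, some $b^*$ has these limits as its residuals on $I$. Then $(b^*,\sigma^*)\in\Theta_n$. The terms of $Q_n$ outside $I$ tend to zero along the sequence and are nonnegative at $(b^*,\sigma^*)$, so this point is a maximizer. $\square$

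**Proof of Theorem 1.** Choose $\theta_0$ with $\Delta_0:=H^2(\theta_0)\le\Delta+1$, and normalize it to $(0,1)$. Put $R=\Delta_0+p+k+t$. Since $H^2\le n$, it suffices to treat $R\le cn$ with $c$ small.

Let $h_j=h(P_j,P_{j,\theta_0})$. These two laws have the same marginal for $X_j$. The Cauchy–Schwarz inequality and (R1) therefore give
$$\Big|\int f^{(1)}_\theta\,d(P_j-P_{j,\theta_0})\Big|\le2h_j\Big(\int(f^{(1)}_\theta)^2\,d(P_j+P_{j,\theta_0})\Big)^{1/2}\le Ch_j\{Ew_\theta(X_j)\}^{1/2}.$$
Together with Lemma A1, this shows that for some $c_0=c_0(\gamma)>0$ and all $\theta\in\Theta_+$,
$$\sum_jEf^{(1)}_\theta(Z_j)\le-3c_0W(\theta)+C\sqrt{\Delta_0W(\theta)}\le-2c_0W(\theta)+C\Delta_0.\tag{A4}$$

Apply Lemma A4 to $f^{(1)}$ and $f^{(2)}$ with $\eta=c_0\wedge0.01$. Apply Hoeffding's inequality to the upper tail of $\sum_j\kappa(Y_j)$ and the lower tail of $\#\{j:|Y_j|\le0.8\}$. Using $t+2$ in these four bounds, we obtain an event of probability at least $1-e^{-t}$ that does not depend on $k$. We work on this event.

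The total variation distances between $P_j$ and $P_{j,\theta_0}$ sum to at most $\sqrt{2n\Delta_0}$. For standard normal $e$, we have $P(|e|\le0.8)>0.57$ and $\sup_vE\kappa(e-v)\le P(|e|\le0.6)<0.46$. Since $W\le2n$, it follows that
$$\#\{j:|Y_j|\le0.8\}\ge0.57n-C\sqrt{nR},\tag{A5}$$
$$\sup_b\#\{j:|r_j(b)|\le1/2\}\le\sup_b\sum_j\kappa(r_j(b))\le0.48n+C\sqrt{nR}.\tag{A6}$$

A $k$-modification changes these counts by at most $k\le R$. For small $c$, (A5) shows that $\theta_0\in\Theta_n$ for the modified sample. By (A6), Proposition 1 applies to that sample and $\Theta_n\subset\Theta_+$. In particular, the modified criterion is at least as large at $\widehat\theta$ as at $\theta_0$. Since $-1\le f^{(1)}\le2$, Lemma A4 and (A4) give
$$0\le\sum_jf^{(1)}_{\widehat\theta}(Z_j)+3k\le-c_0W(\widehat\theta)+CR.$$
Hence
$$W(\widehat\theta)\le CR,\qquad W_n(\widehat\theta)\le CR.\tag{A7}$$
The triangle inequality and Lemma A1 give $H^2(\widehat\theta)\le2\Delta_0+CW(\widehat\theta)$, which proves (3).

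Finally, for small $c$, (A7) implies that $\widehat\sigma>0.9$ and that $|X_j^T\widehat b|>0.1$ for at most $CR$ indices. By (A5), at least half of the absolute residuals of the modified sample are then at most $0.9<\widehat\sigma$. Thus $\widehat\theta$ is interior to $\Theta_n$ and solves (2). $\square$

**Proof of Theorem 2.** Take $\sigma_0=1$, and give $b_0$ the prior $\mathcal N(0,\lambda^{-1}I_p)$. Let $(X_j')$ be an independent copy of the design, and put $G=\sum_jX_jX_j^T$ and $G'=\sum_jX_j'X_j'^T$. By Lemma A1, the Bayes risk is at least
$$c\sum_jE\big[1\wedge\{X_j'^T(\widetilde b-b_0)\}^2\big].$$
Given the data and the copy, $X_j'^Tb_0$ is normal with variance
$$X_j'^T(G+\lambda I_p)^{-1}X_j'\ \ge\ \ell_j:=X_j'^T(G+G'+\lambda I_p)^{-1}X_j'.$$
It therefore lies at distance at least $\sqrt{\ell_j}$ from $X_j'^T\widetilde b$ with conditional probability at least $0.3$. Since $\ell_j\le1$, the Bayes risk is at least $c\sum_jE\ell_j$. By the symmetry between $G$ and $G'$,
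$$\sum_jE\ell_j=\tfrac12E\operatorname{tr}\big\{(G+G')(G+G'+\lambda I_p)^{-1}\big\}.$$
As $\lambda\downarrow0$, this tends to $\frac12E\operatorname{rank}(G+G')\ge\frac12E\operatorname{rank}G$. $\square$

**Proof of Theorem 3.** Condition on the design, and use the true parameter as $\theta_0$ in the proof of Theorem 1. For small $c$, with probability at least $1-e^{-t}/2$, the bounds (A7) hold with $R=p+k+t$, we have $|\widehat s|\le\ln2$, and (2) holds for the modified sample. For the original sample, this gives $|\sum_j\chi(r_j(\widehat b)/\widehat\sigma)|\le Ck$.

Let $\overline\chi(v,s)=E\chi((e-v)e^{-s})=e^{as}\partial_s\overline m(v,s)/\gamma$. By (A1), this bounded smooth function vanishes at the origin and has gradient $(0,-B_2)$ there. Hence
$$|\overline\chi(v,s)+B_2s|\le Cw(v,s)\qquad\text{for }|s|\le1.$$
Apply Lemma A4 to $\pm f^{(3)}$, with $\eta=1$ and deviation parameter $t+2$. Together with (A7), it gives
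$$\Big|\sum_j\chi\big(r_j(\widehat b)/\widehat\sigma\big)-\sum_j\chi(e_j)+nB_2\widehat s\Big|\le CR.$$
This proves the expansion. The last assertion follows from the central limit theorem, taking $t\to\infty$ with $t=o(\sqrt n)$. $\square$

**Proof of Theorem 4.** Suppose first that the market returns form a deterministic array. Order the observations so that $\zeta_{nj}=(X_{Mj}-\overline X_M)/D_n$ satisfies $|\zeta_{nj}|=\xi_{nj}$. After normalizing $\theta_0$, introduce $\mathbf u=(u_1,u_2,u_3)$ by
$$v_j=X_j^Tb=u_1/\sqrt n+u_2\zeta_{nj},\qquad s=u_3/\sqrt n.$$
Since $\sum_j\zeta_{nj}=0$ and $\sum_j\zeta_{nj}^2=1$, we have $\sum_jv_j^2=u_1^2+u_2^2$.

*Step 1: Tightness.* By Theorem 1 and Lemma A1, $W(\widehat\theta)=O_P(1)$. Suppose that $W(\theta)\le l<n$, with $l$ an integer. Then $u_3^2\le l$, at most $l$ of the $|v_j|$ exceed $1$, and the squares of the others sum to at most $l$. Since $v_j^2\le(u_1^2+u_2^2)(1/n+\xi_{nj}^2)$,
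$$(u_1^2+u_2^2)\Big(1-\frac ln-\sum_{j\le l}\xi_{nj}^2\Big)\le l.$$
Condition (4) now shows that $\widehat{\mathbf u}$ is tight.

*Step 2: Convergence of the criterion.* Put $\mathcal L_n(\mathbf u)=\sum_j\{m(e_j;v_j,s)-K(e_j)\}$. Choose $l_n\to\infty$ so slowly that $l_n=o(\sqrt n)$ and $\sum_{j\le l_n}|\xi_{nj}-\xi_j|\to0$. All remainders below are uniform for $\mathbf u$ in compact sets.

By the Lipschitz property of $m$, the terms with $j\le l_n$ sum to
$$\sum_{j\le l_n}\{K(\pm e_j-u_2\xi_j)-K(\pm e_j)\}+o(1),$$
where the signs are those of the $\zeta_{nj}$. The displayed sum has the law of a partial sum of the series in $M(u_2)$. That series converges almost surely, uniformly on compact sets, because its terms are $\gamma u_2\xi_j\phi(e_j')+O(u_2^2\xi_j^2)$ and $\sum_j\xi_j^2\le1$.

The terms with $j>l_n$ are independent of the preceding ones, and
$$\max_{j>l_n}\xi_{nj}\le l_n^{-1/2},\qquad\sum_{j>l_n}\xi_{nj}^2\to\rho,\qquad n^{-1/2}\sum_{j>l_n}\zeta_{nj}\to0.$$
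Expand them to second order in $(v_j,s)$. The derivatives of $m$ up to order three are uniformly bounded for $|s|\le1$, so the total remainder is $o(1)$. The gradient at the origin is $\gamma(\phi(e_j),\chi(e_j))$, whose components are centered and uncorrelated. By (A1), the mean Hessian is $-\gamma\operatorname{diag}(B_1,B_2)$. The coefficients of the quadratic part have variances at most $C\sum_{j>l_n}(1/n+\xi_{nj}^2)^2\to0$.

The Lindeberg theorem, applied to the linear part, shows that $\mathcal L_n$ converges in distribution, for locally uniform convergence, to
$$\mathcal L(\mathbf u)=\gamma\Big(\sqrt{A_1}g_1u_1-\frac{B_1}2u_1^2\Big)+M(u_2)+\gamma\Big(\sqrt{A_2}g_2u_3-\frac{B_2}2u_3^2\Big).$$

*Step 3: Limits of maximizers.* On a compact set of values of $\mathbf u$, only a bounded number of the $|v_j|$ exceed $0.1$, and eventually $\sigma>0.9$. Since $P(|e|\le0.8)>1/2$, the corresponding parameters all lie in $\Theta_n$ with probability tending to one. By the portmanteau theorem, every subsequential limit $(\mathcal L,\mathbf u^*)$ of $(\mathcal L_n,\widehat{\mathbf u})$ satisfies $\mathcal L(\mathbf u^*)=\sup\mathcal L$ almost surely. In particular, $M$ has a maximizer.

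*Step 4: Uniqueness.* We use a differentiability argument of a familiar kind (compare [25]). Fix an integer $d$, and let $V=\max_{|u|\le d}M(u)$. As a function of any one of $g_0,e_1',e_2',\dots$, with the others fixed, $V$ is Lipschitz. It is therefore almost surely differentiable in each of these variables. Where it is differentiable, its derivative equals the corresponding derivative of $M(u)$ at every maximizer $u$.

If $\rho>0$, the derivative in $g_0$ is $\gamma\sqrt{\rho A_1}\,u$, which determines $u$. If $\rho=0$, then (4) forces all the $\xi_j$ to be positive. Two maximizers $u\ne u'$ would satisfy
$$K'(e_j'-u\xi_j)=K'(e_j'-u'\xi_j)\qquad\text{for every }j.$$
By Rolle's theorem, $K''$ would vanish within distance $d\xi_j$ of each $e_j'$. This implies $|e_j'|\to\gamma^{-1/2}$, an event of probability zero. Since $d$ is arbitrary, the global maximizer is unique. Hence $\widehat{\mathbf u}$ converges to the right side of (5), and (5) follows.

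For random market returns, condition on them. By equivariance, the conditional law of the left side of (5) is determined by the $\zeta_{nj}$, apart from the choice among maximizers. The argument above holds for every such choice and for arbitrary signs of the $\zeta_{nj}$. Skorokhod's representation of $(\xi_{nj})_j$ and dominated convergence complete the proof. $\square$

**Proof of Corollary 1.** Apply Theorem 1 to each asset with $\Delta=0$ and deviation parameter $t+\ln N$. Lemma A1 and the inequality $1\wedge x^2y^2\ge(1\wedge x^2)(1\wedge y^2)$ give, in normalized coordinates,
$$H^2(\theta)\ge cW(\theta)\ge c\,c_Mn\big\{1\wedge(\|b\|^2+s^2)\big\}.$$
A union bound proves the stated inequality. Strong consistency follows from the Borel–Cantelli lemma with $t=2\ln n$. $\square$

**Proof of Corollary 2.** In case (a), we have $\overline X_M\to\mu_M$, $D_n/\sqrt n\to\sigma_M$ and $\max_j|X_{Mj}|/\sqrt n\to0$ in probability. Thus $\xi=0$, and the claim follows from (5) by a linear transformation.

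In case (b), choose $a_n=n^{1/\nu+o(1)}$ with $nP(|X_M|>a_n)\to1$. By [26], the decreasing order statistics of $|X_{Mj}|/a_n$ and the sum $\sum_jX_{Mj}^2/a_n^2$ converge jointly to $(\Gamma_j^{-1/\nu})_j$ and $\sum_j\Gamma_j^{-2/\nu}$. For every $\delta>0$,
$$\sum_j|X_{Mj}|=O_P\big(n^{\max(1,1/\nu)+\delta}\big).$$
Hence $\sqrt n\,\overline X_M/a_n\to0$ in probability, and centering does not change these limits. All the limiting $\xi_j$ are positive and their squares sum to one. Thus (4) holds and Theorem 4 applies. $\square$
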